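# A Dynamic Index for Approximate Region Search with Monotone Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal region search with submodular maximization (ORS-SM) asks for a connected subgraph of cost at most $\Delta$ with the largest submodular score. Chen *et al.* gave a $1/O(\sqrt k)$-approximation for it, where $k=\Delta/b_{min}$ and $b_{min}$ is the least edge cost. They left the design of an efficient index as future work. We give such an index for any monotone submodular objective on a fixed undirected network with $n$ nodes. It holds up to $N$ geo-tagged objects. Provided that the updates do not depend on its random choices, it inserts or deletes an object in expected amortized time polylogarithmic in $n$, $N$ and the spread of the edge costs. Given a budget at query time, it lists a feasible region without evaluating the objective. With probability at least $1/2$, this region is within a factor $O(\log n\log k\log N/\log\log N)$ of the optimum. If there are only deletions, the factor is $O(\log n\log k)$. For the static problem we obtain the latter factor in nearly linear time. To our knowledge, these are the first polylogarithmic guarantees for connected submodular maximization with polylogarithmic update time, or with nearly linear running time.

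## 1 Introduction

A visitor who wants to see many kinds of places, or a company that wants to reach many customers, is looking for a good part of a city. Chen *et al.* [2020] model this task as the ORS-SM problem. A region is a connected subgraph of a spatial network, its edges cost at most $\Delta$ in total, and a submodular function scores its contents. Their algorithm AppORS has approximation ratio $O(\sqrt k)$, where $k=\Delta/b_{min}$, and computes a quadratic number of distances. Their main concern is scalability, and they close by asking for an efficient index.

Much better ratios are now available. The algorithm of Belgi and Nutov [2026] gives $O(\log k)$, which is close to the hardness threshold. However, its running time is a polynomial of large degree, and it solves one fixed instance. A location-based service has data that change constantly, and each user brings her own position and budget. It cannot afford even one pass over the data per request.

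Submodularity makes an index hard to maintain. Suppose that the best region contains one bar, so that all other bars add nothing to its diversity. When that bar closes, thousands of distant locations gain marginal value at once. Whether any of them is worth visiting depends on which other locations can share the cost of reaching it. Hence one deletion can change the right decision at every distance scale.

We show that an index exists nevertheless. The table compares our bounds with earlier ones. Here $m$ is the number of edges, and $\tilde O$ hides factors polylogarithmic in $n$, $N$ and the spread of the edge costs. Our bounds are for monotone objectives on a fixed undirected network, with updates that are independent of the random choices. Our running times are expected. Our ratios hold with probability at least $1/2$, which independent copies amplify.

| Method | Ratio | Time |
|---|---|---|
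| [Chen *et al.*, 2020] | $O(\sqrt k)$ | at least quadratic per instance |
| [Belgi and Nutov, 2026] | $O(\log k)$ | large polynomial per instance |
| FastORS (Theorem 1) | $O(\log n\log k)$ | $\tilde O(m+N)$ per instance |
| DynORS, deletions only (Theorem 3) | $O(\log n\log k)$ | $\tilde O(m+N)$ for all updates together |
| DynORS (Theorem 3) | $O\big(\log n\log k\frac{\log N}{\log\log N}\big)$ | $\tilde O(1)$ amortized per update |

We do not improve the best polynomial-time ratio. We come within two logarithmic factors of it while reducing the work per update from polynomial to polylogarithmic.

The main idea is to maintain a probability distribution over regions, generated by a Poisson branching process on a hierarchy of clusters. The index serves random regions from this distribution until deletions have spoiled them. A conservation inequality for the process then shows that one multiplicative-weights step can be taken. After polylogarithmically many steps, the accumulated samples prove an upper bound on the value of every candidate region. Later deletions cannot invalidate this proof, so the index may lower its target for good.

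Our contribution has three parts. First, we give the static algorithm FastORS. Second, we give the index DynORS, which serves all budgets at once. It can also search near a query location, with the search radius relaxed by a logarithmic factor. Third, we show that for both applications of Chen *et al.* the bounds are actual running times, including the evaluation of the objective.

## 2 Related Work

Region search over connected subgraphs was introduced with additive scores by Cao *et al.* [2014]. Submodular scores have been studied for rectangles of fixed size [Feng *et al.*, 2016], and so has continuous search over a stream of objects [Feng *et al.*, 2019]. ORS-SM [Chen *et al.*, 2020] combines free shapes with submodular scores and builds on the method of Kuo *et al.* [2014].

For static connected submodular maximization, tree embeddings give ratio $O(\log^{2+\epsilon}n)$ in polynomial time [Calinescu and Zelikovsky, 2005; Im *et al.*, 2016]. Recursive greedy algorithms give logarithmic and slightly better ratios in quasi-polynomial time [Chekuri and Pál, 2005; Ghuge and Nagarajan, 2020]. Cervenjak *et al.* [2026] obtain ratio $O(r^\epsilon/\epsilon^3)$ in time $n^{O(1/\epsilon)}$ for unit costs, where $r$ is the radius of the optimum. After Rohwedder [2026] and Hajiaghayi and Yun [2026], Belgi and Nutov [2026] obtained a logarithmic ratio for submodular orienteering in polynomial time. It carries over to ORS-SM by doubling the optimal tree. None of these works gives a nearly linear or a dynamic algorithm.

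Dynamic submodular maximization has been studied under cardinality constraints [Lattanzi *et al.*, 2020; Monemizadeh, 2020; Banihashem *et al.*, 2023] and matroid constraints [Dütting *et al.*, 2023]. In those settings the elements do not share connection costs.

We use several known ideas.

- The cluster hierarchy is that of Fakcharoenphol *et al.* [2004].
- The analysis of FastORS adapts the induction of Chekuri and Pál [2005] to a weighted difference of value and cost, in the spirit of Harshaw *et al.* [2019].
- Our branching process is a Poisson variant of the rounding of Garg *et al.* [2000]. Hajiaghayi and Yun [2026] combine that rounding with multiplicative weights [Arora *et al.*, 2012] for static directed Steiner tree.
- Multiplicative weights have been resumed across updates for partially dynamic linear programs [Bhattacharya *et al.*, 2023].
- Insertions are handled by the method of Bentley and Saxe [1980].

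## 3 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected network with $n\ge2$ nodes, $m$ edges and positive edge costs $b(e)$. We scale the costs so that $b_{min}=1$. Thus $k=\Delta$. Let $\Phi$ be the total edge cost.

The data are *objects*, each located at a node. An object is *live* between its insertion and its deletion, and $N\ge 2$ is a known bound on the number of live objects. A fixed monotone submodular function $f$ with $f(\emptyset)=0$ scores sets of objects. For a node set $X$, let $OS(X)$ be the value of $f$ on the live objects located in $X$. Then $OS$ is also monotone and submodular. The model of Chen *et al.* has one object per node. For any set function $F$ we write $F(X\mid Y)=F(X\cup Y)-F(Y)$.

**Definition 1. Region.** *A region $R$ is a connected subgraph of $\mathcal G$. Its budget value $BS(R)$ is the total cost of its edges, and $OS(R)$ is the score of its node set.*

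**Definition 2. Dynamic ORS-SM.** *An update inserts or deletes one object. A query $(q,\rho,\Delta)$ gives a node $q$, a radius $\rho\in[0,\infty]$ and a budget $\Delta>0$. We denote by $OPT(q,\rho,\Delta)$ the largest score of a region $R$ that satisfies $BS(R)\le\Delta$ and has a node within distance $\rho$ of $q$.*

ORS-SM is the case $\rho=\infty$. We may assume $\Delta\le\Phi$. The sequence of updates and queries is arbitrary but *oblivious*, that is, fixed independently of the algorithm's random choices.

We access $f$ through working sets of objects. An *oracle operation* adds one object to a working set, or removes one, and returns the new value. This is at most one call to the usual value oracle, and we count it as one step. We use the real RAM model, where a Poisson variate takes constant expected time [Devroye, 1986]. Logarithms are binary, and are at least one inside asymptotic bounds. We put $\Lambda=\log(\Phi N)$, and $\tilde O$ hides powers of $\Lambda$.

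## 4 Approximation Algorithm FastORS

We first reduce region search to a problem on a hierarchy of clusters. The index uses the same reduction. The following lemma is due to Fakcharoenphol *et al.* [2004], and its implementation follows Cohen [1997] and Khan *et al.* [2012]. We include the argument to fix the form that we need. Put $L=\lceil\log\Phi\rceil+2$ and $\sigma=8(1+\ln n)$.

**Lemma 1.** *In expected time $\tilde O(m)$ one can sample nested partitions of $\mathcal V$ into clusters of levels $0,\dots,L$, with singletons at level $0$ and one cluster at level $L$, such that:*

*(a) Two nodes of a level-$j$ cluster are joined by a walk of cost at most $2^j$, which can be listed in time linear in its number of edges.*

*(b) Let $s(e)$ be the sum of $2^j$ over the levels $j$ at which the ends of edge $e$ lie in different clusters. Then $\mathbb E\,s(e)\le\sigma b(e)$.*

*Proof.* Choose a uniformly random order of the nodes and a uniform $\gamma\in[1,2)$. The level-$j$ center of $v$ is the first node within distance $\gamma2^{j-2}$ of $v$. Two nodes share a level-$j$ cluster if their centers agree at all levels $j,\dots,L$. Cohen's pruned Dijkstra searches find all centers, with pointers along shortest paths to them, in expected time $O(m\log n+n\log^2n+nL)$. Walking through the common center gives (a).

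For (b), number the nodes $z_1,\dots,z_n$ by their distance to the nearer end of $e$. Suppose that the level-$j$ centers of the two ends differ, and let $z_i$ be the earlier center in the random order. Then $z_i$ precedes $z_1,\dots,z_{i-1}$, which has probability $1/i$. Also, $\gamma2^{j-2}$ lies in the interval $I_i$ between the distances from $z_i$ to the two ends. This interval has length at most $b(e)$.

The radius $\gamma2^{j-2}$ is uniform on $[2^{j-2},2^{j-1})$, so $\sum_j2^j\Pr[\gamma2^{j-2}\in I_i]\le4b(e)$. Finally, $s(e)$ is at most twice the sum of $2^j$ over the levels at which the centers differ. Summing over $i$ proves (b). ■

The clusters form a tree, in which equal node sets at different levels count as different clusters. We order the nodes by a depth-first traversal of this tree, so that every cluster is an interval.

Fix a level $h$ and a level-$h$ cluster $Z$. Give each level-$j$ cluster $C$ in the subtree of $Z$ the size $r_C=2^{j-h}$. For $U\subseteq Z$, let $w(U)$ be the total size of the clusters of this subtree that meet $U$.

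Let $U=\{u_1<\dots<u_p\}$ be nonempty, and let $j_i$ be the lowest level at which $u_i$ and $u_{i+1}$ share a cluster. Put
$$\lambda(U)=\sum_{i<p}2^{j_i-h}.$$
We call $U$ **short** if $\lambda(U)\le1$. Let $opt_Z$ be the largest score of a short subset of $Z$.

**Lemma 2.** *(a) A short set $U$ has $w(U)\le3$ and $|U|\le2^h$. It lies on a walk of cost at most $2^h$, and of cost $0$ if $h=0$.*

*(b) Every $U\subseteq Z$ can be cut into at most $2w(U)$ short sets of consecutive elements, which we call its runs.*

*Proof.* Assume that $U$ is nonempty. The clusters containing $u_1$ have total size $2-2^{-h}$. The node $u_{i+1}$ adds new clusters exactly at levels $0,\dots,j_i-1$, and these have total size $(2^{j_i}-1)2^{-h}$. Since $j_i\ge1$,
$$1+\lambda(U)/2\le w(U)\le2+\lambda(U).$$
Part (a) follows from the upper bound, from $j_i\ge1$ and from Lemma 1(a).

For (b), scan $U$ and start a new run whenever the next node would raise $\lambda$ of the current run above $1$. Each closed run, together with the link that follows it, contributes more than $1$ to $\lambda(U)$. So there are at most $1+\lambda(U)\le2w(U)$ runs. ■

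For a budget $\Delta$ we use the level $h=\max\{0,\lfloor\log\Delta\rfloor\}$. By Lemma 2(a), every short set then lies in a feasible region. The next lemma gives the converse. We write $s(R)$ for the sum of $s(e)$ over the edges of $R$.

**Lemma 3.** *If a region $R$ has $s(R)\le4\sigma\Delta$, then some level-$h$ cluster $Z$ that meets $R$ has $opt_Z\ge OS(R)/(20\sigma)$.*

*Proof.* Let $R$ meet $n_j$ clusters of level $j$. As $R$ is connected, at least $n_j-1$ of its edges join different level-$j$ clusters. Apply Lemma 2(b) in every level-$h$ cluster. This partitions the nodes of $R$ into at most
$$2\sum_{j\le h}2^{j-h}n_j\le4+2^{1-h}s(R)\le4+16\sigma\le 20\sigma$$
short sets, where we used $2^h>\Delta/2$. The claim follows by subadditivity. ■

It remains to find a good short set in each $Z$. Algorithm 1 charges a price $\tau>0$ per unit of size and visits each cluster once. For $S\subseteq C$, let $w_C(S)$ be the total size of the clusters in the subtree of $C$ that meet $S$.

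**Algorithm 1: Grow$(C,X)$**

**Input:** a cluster $C$ of level $j$ and a node set $X$. **Output:** a set $S\subseteq C$.

1. If $j=0$, set $S\leftarrow C$.
2. Otherwise set $S\leftarrow\emptyset$, and for each child $D$ of $C$ in turn set $S\leftarrow S\cup\text{Grow}(D,X\cup S)$.
3. If $(j+1)\,OS(S\mid X)\ge\tau w_C(S)$, return $S$. Otherwise return $\emptyset$.

**Lemma 4.** *The output $S$ of Grow$(C,X)$ satisfies, for every $U\subseteq C$,*
$$(j+1)\,OS(S\mid X)-\tau w_C(S)\ \ge\ OS(U\mid X)-\tau w_C(U).$$

*Proof.* Line 3 makes the left side nonnegative and never decreases it. So it suffices to consider nonempty $U$ and the set $S$ before line 3. For $j=0$ the two sides are equal.

For $j\ge1$, let the child $D_i$ be called with $X_i$ and return $S_i$, and put $U_i=U\cap D_i$. Summing the induction hypothesis over the children gives
$$j\,OS(S\mid X)-\tau\sum_iw_{D_i}(S_i)\ \ge\ \sum_iOS(U_i\mid X_i)-\tau\sum_iw_{D_i}(U_i).$$
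Since $X_i\subseteq X\cup S$, submodularity and monotonicity give
$$\sum_iOS(U_i\mid X_i)\ge OS(U\mid X\cup S)\ge OS(U\mid X)-OS(S\mid X).$$
Finally, $w_C(S)\le r_C+\sum_iw_{D_i}(S_i)$ and $w_C(U)=r_C+\sum_iw_{D_i}(U_i)$. Combining these relations proves the lemma. ■

FastORS samples the hierarchy and treats each level-$h$ cluster $Z$ as follows. Let $a$ be the largest score of a single node of $Z$. If $a=0$, any node is an optimal short set. Otherwise consider the prices $\tau_i=2^{i-2}a$ for $0\le i\le h$. A price *succeeds* if Grow$(Z,\emptyset)$ is nonempty. By binary search, find a successful $\tau_i$ such that $i=h$ or $\tau_{i+1}$ fails, and keep the best run of the output for $\tau_i$. FastORS returns the walk through the best short set found in any cluster.

**Theorem 1.** *For a monotone submodular objective on an undirected network, FastORS returns a region of cost at most $\Delta$. It uses $O(N\log\log k)$ oracle operations and $\tilde O(m+N)$ expected time. With probability at least $3/4$ it is a $1/O(\log n\log k)$-approximation for ORS-SM.*

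*Proof.* By Lemmas 2(a) and 4, every price $\tau\le opt_Z/4$ succeeds. As $a\le opt_Z\le2^ha$, the price $\tau_0$ succeeds, and the price found satisfies $opt_Z\le8\tau_i$. Its output $S$ has $(h+1)OS(S)\ge\tau_iw(S)$. By Lemma 2(b), some run has score at least
$$\frac{\tau_i}{2(h+1)}\ge \frac{opt_Z}{16(h+1)}.$$
By Lemma 1(b) and Markov's inequality, an optimal region satisfies the hypothesis of Lemma 3 with probability at least $3/4$. The ratio is then at most $320\sigma(h+1)$.

One working set holds the objects located in $X\cup S$ throughout the recursion. For each price, an object is added once and removed once. Binary search tries $O(\log(h+2))$ prices. ■

## 5 Dynamic Index DynORS

Grow cannot be repaired cheaply, since deleting an early choice changes the input of all later calls. The index therefore uses a different method. Sections 5.1 and 5.2 maintain a good short set in one cluster under deletions. Sections 5.3 and 5.4 add insertions and queries.

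### 5.1 Random Samples and Their Loads

Fix a cluster $Z$ of level $h\ge1$ and a nonempty set of its nodes. Let $\mathcal T$ be the tree of the clusters in the subtree of $Z$ that contain one of these nodes. Give each $C\in\mathcal T$ a rate $x_C>0$, with $x_Z=1$. A child may have a larger rate than its parent.

A **sample** of a leaf $\{v\}$ is $\{v\}$. A sample of an inner cluster $C$ is drawn recursively. Independently for each child $D$, draw a Poisson number of independent samples of $D$, with mean $x_D/x_C$. Then take the union of all of them.

To draw a sample of $C$ it suffices to count copies. If a cluster $C'$ has $c$ copies, its child $D$ has a Poisson number of copies with mean $c\,x_D/x_{C'}$. So the expected time is linear in the size of the subtree. In a sample $S$ of $Z$, the expected number of copies of $C$ is $x_C$. Hence
$$\mathbb E\,w(S)\le\sum_{C\in\mathcal T}x_Cr_C.\tag{1}$$

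Let $F$ be a monotone submodular function on node sets with $F(\emptyset)=0$. Draw one sample $S_C$ of every $C\in\mathcal T$, all independently. Let $P_C$ be the union of the samples of the proper ancestors of $C$. The **load** of $C$ is
$$\ell_C=F(S_C\mid P_C).$$

The loads bound the value of every set from above. On average, they are in turn bounded by the value of one sample.

**Lemma 5.** *(a) For every outcome and every set $U$ of leaves, $F(U)\le\sum_{C\text{ meets }U}\ell_C$.*

*(b) Every inner cluster $C$ satisfies $\sum_{D\text{ child of }C}x_D\,\mathbb E\ell_D\le x_C\,\mathbb E\ell_C$. Consequently,*
$$\mathbb E\sum_{C\in\mathcal T}x_C\ell_C\le(h+1)\,\mathbb EF(S_Z).$$

*Proof.* (a) Add the samples of the clusters that meet $U$ one at a time, parents before children. By submodularity, $S_C$ raises the value by at most $\ell_C$. The union contains $U$, because each leaf is its own sample.

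(b) Condition on $P_C$ and put $G=F(\cdot\mid P_C)$. Then $\ell_C=G(S_C)$, and $\ell_D=G(S_D\mid S_C)$ for each child $D$.

Let $\nu=\sum_Dx_D/x_C$. Let $Y_1,Y_2,\dots$ be independent sets, each a sample of a child that is chosen with probability proportional to its rate. Then $S_C$ is distributed as $Y_1\cup\dots\cup Y_J$, where $J$ is an independent Poisson variable of mean $\nu$. Put
$$d_i=\mathbb E\,G(Y_i\mid Y_1\cup\dots\cup Y_{i-1}).$$
Submodularity gives $d_1\ge d_2\ge\cdots$. Since $\nu\Pr[J=i-1]=i\Pr[J=i]$, we get
$$\sum_D\frac{x_D}{x_C}\,\mathbb E\ell_D=\nu\,\mathbb E\,d_{J+1}=\sum_{i\ge1}\Pr[J=i]\,i\,d_i\le\sum_{i\ge1}\Pr[J=i](d_1+\dots+d_i)=\mathbb E\ell_C.$$
Now average over $P_C$. By induction from the root, each of the $h+1$ levels contributes at most $\mathbb E\ell_Z=\mathbb EF(S_Z)$ to the total. ■

### 5.2 A Structure for Deletions

A *block* is a set of $M$ objects located in $Z$, from which objects are only deleted. In this subsection, scores count only the live objects of the block, and $opt$ is the current largest score of a short set. We compute the values $f(\{o\})$ once and keep the live objects in a list sorted by these values. We use the constants
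$$\mu=10(h+1),\qquad K=15\mu,\qquad W=6h\mu.$$

Algorithm 2 works in *phases*, each with a target $\tau$. The *active* objects of a phase are those that are live at its start and have $f(\{o\})\ge\tau/M$. Their nodes define the tree $\mathcal T$, which stays fixed during the phase. Let $Q$ be the number of non-root clusters of $\mathcal T$. For a node set $X$, put
$$F(X)=\min\{K,\ f(\text{live active objects located in }X)/\tau\}.$$
This function is monotone and submodular. It can only decrease when an object is deleted.

**Algorithm 2: DelORS**

**Input:** a block in $Z$, followed by its deletions. **Output:** a served short set after every deletion.

Start with $\tau=\infty$. While some live object has positive value, run the following phase.

1. Set $\tau\leftarrow\min\{\tau/2,\ M\max_{o\text{ live}}f(\{o\})\}$ and build $\mathcal T$. Set $y_C\leftarrow1$ for all $C\ne Z$. Then perform $T=\lceil6h\ln(2Q)\rceil$ *rounds*, each consisting of lines 2–5.
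2. For $C\ne Z$, set $p_C\leftarrow y_C/\sum_{D\ne Z}y_D$ and $x_C\leftarrow p_C/r_C$. Set $x_Z\leftarrow1$.
3. Draw $K$ independent samples of $Z$, one after another. For each run $U$ of each sample in turn: while $F(U)\ge1$, **serve** $U$ and wait for the next deletion.
4. Draw fresh samples $S_C$ of all $C\in\mathcal T$ and compute their loads under the current $F$. If $\sum_Cx_C\ell_C>\mu$, go back to line 3.
5. For $C\ne Z$, set $g_C\leftarrow\min\{1,\ell_C/(Wr_C)\}$ and $y_C\leftarrow y_C(1+g_C)$.

When no live object has positive value, set $\tau\leftarrow0$ and serve any node of $Z$.

During a phase, deletions are received only in line 3, and the served set has score at least $\tau$. The next lemma justifies lowering the target. It holds for every outcome of the random choices.

**Lemma 6.** *At the end of a phase, $opt\le K\tau$.*

*Proof.* We mark the quantities of round $i$ by a superscript. The test in line 4 has passed in each round, so
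$$\sum_{C\ne Z}p^i_Cg^i_C\le\frac1W\sum_{C\ne Z}x^i_C\ell^i_C\le\frac1{6h}.$$
The final weights therefore sum to at most $Qe^{T/(6h)}$. Since $1+g\ge2^g$ on $[0,1]$, the final weight of $C$ is at least $2^{\sum_ig^i_C}$. Using $\ln Q\le T/(6h)$, we obtain
$$\sum_{i=1}^Tg^i_C\le\frac{T}{3h\ln2}\le\frac T{2h}\qquad\text{for every }C\ne Z.\tag{2}$$

Take any short set, and let $U$ consist of its nodes that are leaves of $\mathcal T$. By Lemma 2(a), the non-root clusters that meet $U$ have total size at most $2$.

Let $U^i$ be the set of nodes of $U$ that lie in no cluster $C\neq Z$ with $g^i_C=1$. A node lies in $h$ non-root clusters. So by (2), each node of $U$ belongs to $U^i$ in at least $T/2$ rounds.

Let $F$ now be the function at the end of the phase. For $v\in U$, let $\delta_v$ be the marginal value of $v$ given the earlier nodes of $U$. Then $\sum_{v\in U}\delta_v=F(U)$, and submodularity gives $F(U^i)\ge\sum_{v\in U^i}\delta_v$. Hence
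$$\sum_iF(U^i)\ge\frac T2F(U).\tag{3}$$

Every non-root cluster that meets $U^i$ has $\ell^i_C=Wr_Cg^i_C$, and the test gives $\ell^i_Z\le\mu$. The function $F^i$ used for these loads is at least $F$. So Lemma 5(a) gives
$$F(U^i)\le F^i(U^i)\le\mu+W\sum_{C\ne Z,\ C\text{ meets }U}r_Cg^i_C.$$
Summing over the rounds and using (2), we get
$$\sum_iF(U^i)\le T\mu+W\cdot2\cdot \frac{T}{2h}=7T\mu.$$

Together with (3), this shows $F(U)\le14\mu<K$. So the cap in $F$ is not reached, and the live active objects of the short set have value at most $14\mu\tau$. Its other objects have total value at most $M\cdot\tau/M=\tau$. Its score is thus at most $(14\mu+1)\tau\le K\tau$. ■

It remains to bound the number of returns to line 3. This is where we use obliviousness.

**Lemma 7.** *Given the history up to the start of a round, lines 3–4 are executed at most four times in expectation during that round.*

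*Proof.* Measure time by the number of deletions. The history fixes the rates, the active objects and the starting time $t_0$. Since the deletions are fixed in advance, it also fixes the function $F_t$ at each time $t\ge t_0$.

Call a sample of $Z$ *useful at time $t$* if one of its runs $U$ has $F_t(U)\ge1$. Let $\pi_t$ be the probability of this event. It is nonincreasing in $t$. Let $t^*$ be the first time $t\ge t_0$ with $\pi_t\le1/K$. If there is no such time, let $t^*$ be one past the end of the sequence.

Consider an execution of line 3 that starts before $t^*$. With probability at least $1-(1-1/K)^K>1/2$, one of its samples is useful at time $t^*-1$. In that case line 3 does not finish before $t^*$. So at most two executions start before $t^*$ in expectation.

Now consider line 4 at a time $t\ge t^*$. By (1), $\mathbb E\,w(S_Z)\le1+\sum_{C\ne Z}p_C=2$. If $S_Z$ is not useful, then $F_t(S_Z)$ is at most its number of runs, which is at most $2w(S_Z)$. In every case $F_t(S_Z)\le K$. Therefore
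$$\mathbb EF_t(S_Z)\le4+K\pi_t\le5.$$
By Lemma 5(b), $\mathbb E\sum_Cx_C\ell_C\le5(h+1)=\mu/2$. By Markov's inequality, each such test passes with probability at least $1/2$. This adds at most two executions in expectation. ■

**Theorem 2.** *At every time, DelORS serves a short set of score at least $\tau$, and $opt\le300(h+1)\tau$. For an oblivious sequence of deletions, its expected total time is $O(Mh^3\log^2(2hM))$.*

*Proof.* A phase starts either with $\tau=M\max_of(\{o\})\ge opt$, or with half of the previous target. By Lemma 6, $opt\le2K\tau$ in both cases, and deletions preserve this inequality. This proves the first claim.

Consider a phase with $M'$ active objects. Its tree has at most $(h+1)M'$ clusters and is built in time $O(M'(h+\log M))$.

- Line 3 draws and cuts $K=O(h)$ samples, and places each run in a working set. This takes expected time $O(h^2M')$, plus $O(1)$ per deletion.
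- Line 4 draws all samples in expected time $O(h^2M')$. It computes the loads in one depth-first traversal, whose working set holds the live active objects of the samples on the current path. Each object is added and removed at most $h+1$ times.

By Lemma 7, the phase takes expected time $O(Th^2M')$, where $T=O(h\log(2hM))$.

Every phase has an active object, by line 1. If $o$ is active in a phase, then $\tau/M\le f(\{o\})\le opt\le2K\tau$. The target at least halves between phases, so $o$ is active in at most $1+\log(2KM)$ of them. The values $M'$ therefore always sum to $O(M\log(2hM))$, which gives the bound. ■

### 5.3 Insertions and Queries

DynORS samples the hierarchy once. It takes an integer parameter $\beta$ with $1\le\beta\le\lceil\log N\rceil$, and puts $c=\lceil N^{1/\beta}\rceil$. For every cluster $Z$ of every level $h\ge1$, it partitions the live objects of $Z$ into blocks $B_1,\dots,B_\beta$ with $|B_i|\le c^i$. Each nonempty block runs DelORS.

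**Updates.** An update is applied to each of the $L$ clusters of positive level that contain the node of the object.

- To insert $o$, find the least $i$ such that $\{o\}\cup B_1\cup\dots\cup B_i$ has at most $c^i$ objects. Move all of these objects into $B_i$ and restart DelORS on it.
- To delete $o$, pass the deletion to its block. If the block has lost half of its objects since its last restart, restart it.

**Keys.** The *key* of $Z$ is the largest target among its blocks, and its *answer* is the set served by that block. A cluster without objects has key $0$ and answers with any of its nodes. A level-$0$ cluster $\{v\}$ has key $OS(\{v\})$ and answer $\{v\}$.

For each level $h$ and each cluster $Y$ of level at least $h$, we store the level-$h$ cluster inside $Y$ with the largest key. We maintain it with a heap over the children of $Y$.

**Queries.** Given $(q,\rho,\Delta)$, put $h=\max\{0,\lfloor\log\Delta\rfloor\}$. Let $j$ be the least level with $2^j>4\sigma(\rho+\Delta)$, or $j=L$ if there is none. Then $j\ge h$. Let $Y$ be the level-$j$ cluster of $q$. Find the level-$h$ cluster of largest key inside $Y$, and return the walk through its answer.

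### 5.4 Error Bound and Time Complexity of the Index

**Theorem 3.** *Consider a fixed undirected network, a monotone submodular objective, and an oblivious sequence of operations with at most $N$ live objects at any time.*

*(a) The empty index is built in expected time $\tilde O(m)$, and the index uses expected space $\tilde O(m+N)$. An update takes $O(\beta N^{1/\beta}\Lambda^6)$ expected amortized time, including oracle operations.*

*(b) A query $(q,\rho,\Delta)$ takes time $O(k+\Lambda)$ and no oracle operation. The returned region $R$ always has $BS(R)\le\Delta$ and a node within distance $O((\rho+\Delta)\log n)$ of $q$. With probability at least $1/2$,*
$$OS(R)\ge\frac{OPT(q,\rho,\Delta)}{O(\beta\log n\log k)}.$$

*(c) If all objects are given at the start and all updates are deletions, then (b) holds without the factor $\beta$. Loading the objects and performing all deletions take $O(N\Lambda^6)$ expected time in total.*

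*Proof.* (a) The blocks and their lifetimes depend only on the hierarchy and the updates. So, given the hierarchy, every block sees an oblivious sequence of deletions. By Theorem 2, a block started with $M$ objects costs $O(M\Lambda^5)$ over its lifetime.

A restart of $B_i$ at an insertion involves at most $c^i$ objects. By the choice of $i$, at least $c^{i-1}$ of them are new or come from lower blocks. Charge at most $c$ to each of these. Within one cluster, an object is charged at most $\beta$ times. A restart caused by deletions involves no more objects than were deleted since the previous restart, so we charge it to those deletions.

Summing over the $L=O(\Lambda)$ levels gives the stated time. An update changes one key per level, so the heaps add $O(L^2\log n)$. A block uses $O(h)$ words per live object, and the heaps use $O(nL^2)$ words.

(b) Feasibility follows from Lemma 2(a). We store the levels $j_i$ with each served run. The walk has at most $k$ edges, so Lemma 1(a) gives the query time. If $j=0$, the answer is $q$ itself. Otherwise the answer lies in $Y$, whose diameter is at most $2^j\le8\sigma(\rho+\Delta)$.

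Let $R^*$ attain $OPT(q,\rho,\Delta)$, and let $P$ be a shortest path from $q$ to $R^*$. Neither depends on the hierarchy. By Lemma 1(b) and Markov's inequality, with probability at least $1/2$ we have both
$$s(R^*)\le4\sigma\Delta\qquad\text{and}\qquad s(R^*\cup P)\le4\sigma(\rho+\Delta).$$
In that case no edge of $R^*\cup P$ joins different level-$j$ clusters, so $R^*$ lies in $Y$. By Lemma 3, some level-$h$ cluster $Z$ inside $Y$ has $opt_Z\ge OS(R^*)/(20\sigma)$.

By subadditivity over the blocks and Theorem 2, $opt_Z$ is at most $300\beta(h+1)$ times the key of $Z$. The returned region has score at least this key. The ratio is therefore at most $6000\beta\sigma(h+1)$.

(c) Put all objects of each cluster in one block, and apply the same arguments. ■

Taking $\beta=\Theta(\log N/\log\log N)$ gives update time $O(\Lambda^8)$ and ratio $O(\log n\log k\log N/\log\log N)$. For any fixed $\epsilon>0$, a constant $\beta$ gives update time $\tilde O(N^\epsilon)$ and ratio $O(\log n\log k)$. With $t$ independent copies of the index, the answer of largest key meets the bound with probability at least $1-2^{-t}$.

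## 6 Case Studies

We now implement the oracle for the two applications of Chen *et al.* [2020]. In both, an oracle operation takes constant expected time, so Theorems 1–3 bound the full running time. We report no experiments.

### 6.1 Case Study 1: Most Influential Region

An object $o$ records that a user $u(o)$ visits a node with probability $\theta_o$. The objective is
$$f(S)=\sum_u\Big(1-\prod_{o\in S:\,u(o)=u}(1-\theta_o)\Big).$$
A working set keeps its value and a hash table. For each user, the table stores the number of zero factors and the product of the other factors. Adding or removing an object changes one entry and one term of the sum. Changing one probability amounts to one deletion and one insertion.

### 6.2 Case Study 2: Most Diversified Region

An object is a keyword at a node, and $f$ counts distinct keywords. A working set keeps a hash table of counters.

A nearly logarithmic loss is unavoidable already for this objective. Suppose that it admits ratio $\alpha$ in polynomial time. Given a group Steiner tree instance with $g$ groups, guess the optimal cost $\Delta$, treat the groups as keywords, and keep the objects within distance $\Delta$ of the root. Repeatedly buy a region that covers a $1/\alpha$ fraction of the remaining groups, and connect it to the root. This gives ratio $O(\alpha\log g)$ for group Steiner tree. By Halperin and Krauthgamer [2003], $\alpha=O(\log^{1-\epsilon}n)$ is therefore impossible for any fixed $\epsilon>0$, unless NP has randomized quasi-polynomial-time algorithms.

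## 7 Conclusion

We have given an index for region search with monotone submodular objectives on a fixed undirected network. Under oblivious updates it has polylogarithmic expected amortized update time, and it answers every budget with a polylogarithmic ratio. We have also given a nearly linear static algorithm with ratio $O(\log n\log k)$. It remains open whether the ratio $O(\log k)$ can be reached in nearly linear time, and whether polylogarithmic update time requires the extra factor that we pay for insertions. Updates that depend on earlier answers, and changes to the network itself, are also left open.
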